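# How Biased Must Block Kaczmarz Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Block Kaczmarz methods solve a least-squares problem by repeatedly fitting a few randomly drawn equations. Per row, they can be much faster than the single-row method. On an inconsistent system, however, independently sampled blocks lead them to the wrong point. Regularizing the block solve keeps this bias finite, but its true size has been unknown, as has whether another update rule could avoid it.

We answer both questions using the comparison of train-train and train-validation methods in meta-learning. For rows of norm at most one and ridge parameter $\lambda$, we prove that the worst-case ratio of the limiting loss to the optimal loss is *exactly* $1+\frac{1}{4\lambda(1+\lambda)}$, for every block size $k$. The previous bound was $1+k/\lambda$. We then show that the bias is unavoidable among stable, coordinate-free linear rules. A rule that is $s\ge2$ times faster per row than single-row Kaczmarz, on a simple family of ill-conditioned matrices, has worst-case ratio at least $\frac s8+\frac12+\frac1{2s}$. An over-relaxed ridge step matches this up to an additive $3/8$ for every $k\ge2$.

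## 1 Introduction

Row-action methods solve a linear system while reading only a small part of it at a time. They suit problems whose matrix is too large to store, or whose rows are generated on demand. The best-known example is randomized Kaczmarz, which projects the iterate onto one random equation per step (Strohmer and Vershynin, 2009).

A standard way to accelerate it is to fit a *block* of $k$ equations at once (Needell and Tropp, 2014). The block solve removes the influence of the leading singular values, so the gain over $k$ single-row steps can be arbitrarily large.

On inconsistent systems this gain comes with a bias: the mean iterate does not converge to the least-squares solution (Chung et al., 2017). Determinantal sampling of the blocks removes the bias, but requires further access to the matrix. Goldshlager, Hu and Lin (2025) showed that the bias under uniform sampling is unbounded, and proposed a ridge-regularized step, ReBlocK, to control it. In our normalization, their guarantee is that the limiting loss is at most $1+k/\lambda$ times the optimum. This bound deteriorates with the block size, and leaves open the following

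> **Question:** How large is the bias of regularized block Kaczmarz, and is bias *necessary* for a block method to be fast?

Our starting point is the study of linear centroid meta-learning by Bai et al. (2020). They compare a **train-train** method, which fits and evaluates on the same data, with a **train-val** method, which splits the data. The split is needed for consistency on agnostic data, while omitting it is more efficient on realizable data. Their inner solver is exactly the ReBlocK step, with a block in the role of a task and the iterate in the role of the centroid. Realizable and agnostic data become consistent and inconsistent systems. We make their comparison quantitative in this setting and obtain four results.

- A block rule is unbiased on every system if and only if it is a train-val step, after averaging over the order of the rows (Section 3).

- **The worst-case loss ratio of the ridge step is exactly $1+\frac1{4\lambda(1+\lambda)}$**, whatever the block size (Section 4.1).

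- On incoherent matrices with decaying spectrum, one choice of $\lambda$ gives both a small bias and the block speed-up (Section 4.2).

- **No stable, coordinate-free linear rule trades speed for bias substantially better** than the over-relaxed ridge step (Section 4.3). In particular, on the ill-conditioned matrices considered there, an unbiased rule is asymptotically at most twice as fast per row as single-row Kaczmarz.

### 1.1 Related work

**Kaczmarz methods for inconsistent systems.** Single-row methods reach the least-squares solution by under-relaxation or scheduled step sizes (Censor et al., 1983; arXiv:2612.13652), or by tail averaging (Epperly et al., 2024). Block methods can reach it with column access (Needell et al., 2015), and volume sampling gives unbiased block solutions (Dereziński and Warmuth, 2018). Rates governed by the tail of the spectrum are known for Gaussian sketches (Dereziński and Rebrova, 2024) and after a randomized Hadamard transform (Dereziński et al., 2025).

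The closest work is Goldshlager et al. (2025). They identify the limit as a weighted least-squares solution and bound its loss through the condition number of the weight matrix. That condition number can be as large as $1+(k-1)/\lambda$, so this route cannot give a bound independent of $k$.

**Sample splitting and stability.** Bai et al. (2020) prove by a one-dimensional example that the train-train bias can be nonzero. They do not bound it or consider iterative solvers. Leave-one-out stability applies to ridge regression (Zhang, 2003) and to minibatch proximal steps (Wang et al., 2017). For the squared loss it costs a factor of order $(1+1/\lambda)^2$. Our excess factor is quadratically smaller at both ends: $\lambda^{-2}$ in place of $\lambda^{-1}$ for large $\lambda$, and $\lambda^{-1}$ in place of $\lambda^{-2}$ for small $\lambda$. Nayak et al. (2026) study bias corrections for preconditioned optimizers.

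**Tools.** Writing a ridge objective as a sum of discounted prediction errors is classical; see Zhdanov and Kalnishkan (2013). Related recursions and bounds for expected resolvents and residuals appear in Sollich (1999), Mourtada and Rosasco (2022) and Chen et al. (2022). We also use Kantorovich's inequality, an invariance of generalized least squares (Rao, 1967), and the comparison of sampling schemes of Hoeffding (1963). The argument of Section 3 goes back to Halmos (1946), and Spiess (2018) gives a similar characterization for treatment effects. The versions we need are proved in the appendices.

## 2 Preliminaries

**Systems.** A *system* consists of equations $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i=1,\dots,m$, with $\|x_i\|\le1$, and weights $p_i>0$ summing to one. Put
$$L(w)=\sum_i p_i(y_i-x_i^\top w)^2,\qquad \Sigma=\sum_i p_ix_ix_i^\top .$$
We assume $\Sigma\succ0$. Its eigenvalues are $\sigma_1\ge\dots\ge\sigma_d=:\sigma$, and $w_\star$ is the minimizer of $L$.

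Equal weights describe uniform sampling. A *unit-row system* has $\|x_i\|=1$ for all $i$. Normalizing the nonzero rows of a matrix and weighting them by their squared norms gives such a system.

**Block rules.** A block $(X,y)\in\mathbb R^{k\times d}\times\mathbb R^k$ consists of $k$ equations drawn independently from $p$. A *block rule* is any map $M$ from $k\times d$ matrices to $d\times k$ matrices. Using a fresh block at each step, it iterates
$$w_{t+1}=w_t+M(X_t)(y_t-X_tw_t).$$
Two kinds of rule are central.

> **Train-train step (ReBlocK).** For $\lambda>0$,
> $$w^+=\arg\min_v\ \|y-Xv\|^2+\lambda\|v-w\|^2,\qquad M(X)=(X^\top X+\lambda I)^{-1}X^\top .$$

> **Train-val step.** For a matrix-valued function $H$ of the other $k-1$ rows,
> $$w^+=w+\sum_{i=1}^k H(X_{-i})\,x_i\,(y_i-x_i^\top w).$$

In the first, the same rows supply the preconditioner and the residuals. In the second, each residual is held out from its preconditioner.

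**Rate and bias.** The *rate* $\alpha$ of a rule on a system is one minus the spectral radius of $I-\mathbb E[M(X)X]$. If $\alpha>0$, then $\mathbb E w_t$ converges to
$$w_\infty=\big(\mathbb E[M(X)X]\big)^{-1}\mathbb E[M(X)y].$$
For the train-train step, $0\prec\mathbb E[M(X)X]\prec I$, so $\alpha>0$ on every system. Its tail averages converge to $w_\infty$ in mean square (Goldshlager et al., 2025).

We measure bias by comparing $L(w_\infty)$ with $L(w_\star)$. The answers involve the Kantorovich function
$$\mathcal K(\kappa)=\frac{(1+\kappa)^2}{4\kappa}=1+\frac{(\kappa-1)^2}{4\kappa},\qquad \kappa\ge1 .$$

A rule is *stable* if $\mathbb E\|w_t\|^2\to0$ from every starting point on every unit-row system with zero responses. This implies $\alpha>0$ on all unit-row systems. The *worst-case factor* of a stable rule is the least $F$ such that $L(w_\infty)\le F\,L(w_\star)$ on all of them.

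## 3 Unbiasedness requires a split

We first identify the rules that have no bias.

**Proposition 1** (Unbiased rules). *A stable rule has worst-case factor $1$ if and only if its average over the $k!$ orderings of the block agrees, on unit rows, with a train-val step.*

For comparison, the Sherman–Morrison formula writes the train-train step as
$$w^+=w+\sum_{i=1}^k\frac{R_{-i}\,x_i\,(y_i-x_i^\top w)}{1+x_i^\top R_{-i}x_i},\qquad R_{-i}=(X_{-i}^\top X_{-i}+\lambda I)^{-1}.$$
The bias therefore comes entirely from the denominators, which discount rows that the rest of the block explains poorly.

**Proof intuitions.** The residuals at $w_\star$ are orthogonal to linear functions of the row and are otherwise arbitrary. So the coefficient of each residual must be linear in its own row. The proof is in Appendix A.

## 4 What does omitting the split cost?

### 4.1 The exact worst-case bias

**Theorem 2** (Bias of the train-train step). *Let $k\ge1$ and $\lambda>0$.*

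*(a) On every system, the train-train step satisfies*
$$L(w_\infty)\le \mathcal K\Big(1+\frac1\lambda\Big)L(w_\star)=\Big(1+\frac1{4\lambda(1+\lambda)}\Big)L(w_\star).$$

*(b) The constant cannot be lowered for any $k$ and $\lambda$, even when $d=1$.*

*Both parts also hold for equal weights with blocks drawn without replacement.*

**Implications.** Goldshlager et al. write the penalty as $\lambda=k\lambda'$, so their factor $1+1/\lambda'$ does not improve as the block grows. Theorem 2 shows that the relative excess loss is at most $1/(2k\lambda')^2$. It vanishes quadratically in $k$, uniformly in the dimension and the condition number. For $\lambda'=10^{-3}$, the earlier factor is $1001$. The true worst case is about $3.27$ at $k=100$, and $9/8$ at $k=1000$.

### 4.2 Incoherent matrices

The worst case involves rare rows of high leverage. To measure their presence, define the coherence
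$$\chi=\sup_{c\ge0}\ \frac{\max_i x_i^\top(I+c\Sigma)^{-1}x_i}{\sum_ip_i\,x_i^\top(I+c\Sigma)^{-1}x_i}.$$

**Theorem 3** (Bias and rate from the spectrum). *Suppose that $\frac\chi k\log_2\det(I+k\Sigma/\lambda)\le\varepsilon<1$. Under either sampling scheme of Theorem 2, the train-train step satisfies*
$$L(w_\infty)\le\Big(1+\frac{\varepsilon^2}{4(1-\varepsilon)}\Big)L(w_\star),\qquad 
\frac{(1-\varepsilon)k\sigma}{\lambda+(1-\varepsilon)k\sigma}\le\alpha\le\frac{k\sigma}{\lambda+k\sigma}.$$

For example, fix $j<d$ and $\varepsilon\le1/2$, and let $\tau_j=\sum_{i>j}\sigma_i$. Take $\lambda=3\chi\tau_j/\varepsilon$ and any $k\ge(2\chi j/\varepsilon)\log_2(1+k/\lambda)$. The hypothesis holds because
$$\log_2\det(I+k\Sigma/\lambda)\le j\log_2(1+k/\lambda)+\frac{k\tau_j}{\lambda\ln2}.$$
The loss ratio is then at most $1+\varepsilon^2/2$, and the mean iterate contracts by a constant factor every
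$$\frac k\alpha\le k+\frac{6\chi\tau_j}{\varepsilon\sigma}$$
rows. Single-row Kaczmarz needs $\operatorname{tr}\Sigma/\sigma$ rows, which is far more when the spectrum decays quickly.

### 4.3 Comparison with all other rules

The rate of single-row Kaczmarz on a unit-row system is $\sigma$. We therefore call $s=\alpha/(k\sigma)$ the *speed-up* of a rule.

A rule is *coordinate-free* if $M(XO)=O^\top M(X)$ for every orthogonal matrix $O$. Examples include block projections, ridge steps, their relaxations, minibatch gradient steps, Kaczmarz sweeps, and ridge-preconditioned train-val steps.

A unit-row system is *symmetric* if its row distribution is invariant under the reflection $I-2uu^\top$, for some unit vector $u$ with $\Sigma u=\sigma u$. One example, for small $\delta$, is the *spiked system*, whose rows are uniform on
$$\sqrt{1-\delta^2}\,e_1\pm\delta e_i,\qquad i=2,\dots,d.$$
It has one dominant direction, and $\sigma=\delta^2/(d-1)$.

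**Theorem 4** (Trade-off between speed and bias). *Fix $k\ge2$ and $\kappa\ge1$, and let $d\ge2$.*

*(a) Suppose a stable, coordinate-free rule has worst-case factor at most $\mathcal K(\kappa)$. Then on every symmetric system,*
$$s\le2\kappa+o(1)\qquad\text{as }\sigma\to0 .$$
*The error term depends only on $\sigma$, $k$ and $\kappa$.*

*(b) If $\kappa>3/2$, there is a $\lambda$ for which the rule $M(X)=2(X^\top X+\lambda I)^{-1}X^\top$ is stable, is coordinate-free, and has worst-case factor at most $\mathcal K(\kappa)$. On the spiked system its speed-up tends to $2\kappa-3$ as $\delta\to0$.*

**Implications.** The least worst-case factor compatible with a limiting speed-up $s\ge2$ on the spiked system lies between
$$\mathcal K\Big(\frac s2\Big)=\frac s8+\frac12+\frac1{2s}\qquad\text{and}\qquad\mathcal K\Big(\frac s2+\frac32\Big).$$
Since $\mathcal K'<1/4$, these differ by less than $3/8$.

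Taking $\kappa=1$ shows that a stable, coordinate-free train-val step has speed-up at most $2+o(1)$ on symmetric systems. A sweep of single-row steps with relaxation close to $2$ already approaches this. In the setting of Bai et al., splitting costs a constant factor. Here it costs the entire advantage of using blocks.

### 4.4 Overview of techniques

**From train-train loss to validation losses.** The point $w_\infty$ minimizes the expected optimal value of the block problem. This is the train-train loss of Bai et al. with the penalty retained. Adding one row increases that value by a discounted validation error, and independence lets us bound its expectation by a population loss. An induction then places the expected train-train loss between two population ridge objectives with the *same* penalty (Lemma B.1).

**Removing the ill-conditioning.** Because the penalties agree, the inverse weight matrix splits into two parts. One is a multiple of the Gram matrix, which may be ill-conditioned but does not affect $w_\infty$. The other has condition number at most $1+1/\lambda$. Kantorovich's inequality is applied to the second part alone.

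**The lower bound.** We add a rare equation along the weakest direction of the matrix. Stability limits the pull that this equation can exert per appearance, while a fast rule must give the common equations a strong pull. The limit is therefore misweighted by a ratio of about $s/2$ or more.

## 5 Conclusion

We determined the exact worst-case bias of regularized block Kaczmarz, and showed that its over-relaxed form trades speed for bias optimally up to an additive constant. The lower bound concerns a fixed linear rule applied to independent blocks. It does not cover decreasing step sizes, stored preconditioners or adaptive sampling. A natural next question is how much memory between blocks is needed to escape the trade-off.

## Appendix A. Proof of Proposition 1

Let $r=y-Xw_\star$ be the residual vector of a block. Since $\mathbb E[M(X)X]$ is invertible, $w_\infty=w_\star$ if and only if $\mathbb E[M(X)r]=0$.

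Averaging over orderings preserves this expectation. It puts $M(X)r$ in the form $\sum_i\phi(x_i;X_{-i})r_i$, where $\phi$ is symmetric in the rows of its second argument.

If $\phi(x;Z)=H(Z)x$, independence and the normal equations give
$$\mathbb E[M(X)r]=k\,\mathbb E[H(X_{-1})]\,\mathbb E[x_1r_1]=0.$$

Conversely, suppose the rule is unbiased. Fix a list $Z$ of $k-1$ unit vectors, and any linear relation $\sum_ja_jz_j=0$ among distinct unit vectors. By adding vectors with coefficient zero, we may assume that the $z_j$ span $\mathbb R^d$ and include the rows of $Z$.

For any positive weights $p_j$, the system with equations $(z_j,a_j/p_j)$ has $w_\star=0$. Hence
$$\sum_ja_j\,\mathbb E_{X'\sim p^{\otimes(k-1)}}\,\phi(z_j;X')=0 .$$
The left side is a homogeneous polynomial in $p$ that vanishes on the open simplex, so all its coefficients vanish. By the symmetry of $\phi$, the coefficient corresponding to $Z$ is a positive multiple of $\sum_ja_j\phi(z_j;Z)$. Thus $\phi(\cdot\,;Z)$ respects every linear relation among unit vectors, and it extends to a linear map $H(Z)$. ∎

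## Appendix B. Proofs of Theorems 2 and 3

### B.1 The expected train-train loss

Give $\mathbb R^m$ the inner product $\langle f,g\rangle=\sum_ip_if_ig_i$, with norm $\|\cdot\|_p$. Adjoints and operator inequalities on $\mathbb R^m$ refer to this inner product. Define $V:\mathbb R^d\to\mathbb R^m$ by $(Vw)_i=x_i^\top w$. Put $G=VV^*/\lambda$, and let $Y=(y_1,\dots,y_m)$. Then $V^*V=\Sigma$ and $L(w)=\|Y-Vw\|_p^2$.

For any operator $C\succ0$, Woodbury's identity gives
$$\min_v\big\{\langle f-Vv,C(f-Vv)\rangle+\lambda\|v\|^2\big\}=\langle f,(C^{-1}+G)^{-1}f\rangle. \tag{1}$$
Write $\Phi_c(f)$ for this value when $C=cI$.

For a sample $S$ of $j$ indices with row matrix $X$, define
$$\widehat Q_j(f)=\min_v\big\{\|f_S-Xv\|^2+\lambda\|v\|^2\big\}=f_S^\top(I+XX^\top/\lambda)^{-1}f_S .$$
The minimizer is $\widehat v_j=\lambda^{-1}X^\top(I+XX^\top/\lambda)^{-1}f_S$. Let $R_j=(X^\top X+\lambda I)^{-1}$.

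Define a self-adjoint operator $A_j$ by
$$Q_j(f):=\mathbb E\widehat Q_j(f)=\langle f,A_jf\rangle.$$
For $j\ge1$ it is positive definite, since every index is sampled with positive probability. Put $\Gamma_j=A_j^{-1}-G$.

Since $Xz=(Vz)_S$, polarization gives $z^\top\mathbb E\widehat v_j=\lambda^{-1}\langle Vz,A_jf\rangle$ for all $z$. Hence
$$\bar v_j:=\mathbb E\widehat v_j=\lambda^{-1}V^*A_jf,\qquad I-\lambda\,\mathbb ER_j=\lambda^{-1}V^*A_jV. \tag{2}$$
The second identity is the first applied to $f=Vz$.

In particular, the mean train-train step from $w$ is $\lambda^{-1}V^*A_k(Y-Vw)$. Therefore
$$V^*A_k(Y-Vw_\infty)=0,\qquad \alpha=\lambda_{\min}(\lambda^{-1}V^*A_kV). \tag{3}$$
All of this holds under both sampling schemes. We will also use the identity
$$\lambda^{-1}V^*(c^{-1}I+G)^{-1}V=c\Sigma(\lambda I+c\Sigma)^{-1}. \tag{4}$$

### B.2 Two lemmas

Define
$$\ell(c)=\max_ix_i^\top(\lambda I+c\Sigma)^{-1}x_i,\qquad c_0=0,\qquad c_{j+1}=c_j+\frac1{1+\ell(c_j)} .$$

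**Lemma B.1** (Comparison with population objectives). *For $j\ge1$, we have $\Phi_{c_j}\le Q_j\le\Phi_j$. Equivalently,*
$$j^{-1}I\preceq\Gamma_j\preceq c_j^{-1}I .$$

*Proof.* The equivalence follows from (1), because inversion reverses the operator order. The bound $Q_j\le\Phi_j$ holds because an expected minimum is at most the minimum of the expectations.

For the lower bound, first take independent sampling and induct on $j$. We claim that the lemma at index $j$ implies
$$Q_j(f)\ge c_j\|f-V\bar v_j\|_p^2+\lambda\|\bar v_j\|^2,\qquad \mathbb ER_j\preceq(\lambda I+c_j\Sigma)^{-1}. \tag{5}$$
Both inequalities hold trivially at $j=0$, which starts the induction.

For $j\ge1$, the second inequality follows from (2) and (4). For the first, put $h=A_jf$. By (2),
$$f-V\bar v_j=\Gamma_jh,\qquad\lambda\|\bar v_j\|^2=\langle h,Gh\rangle,\qquad Q_j(f)=\langle h,(\Gamma_j+G)h\rangle .$$
Since $0\prec\Gamma_j\preceq c_j^{-1}I$, we have $\Gamma_j\succeq c_j\Gamma_j^2$. This proves (5).

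Now draw one more index $i$. The objective for the first $j$ rows equals $\widehat Q_j+(v-\widehat v_j)^\top R_j^{-1}(v-\widehat v_j)$. Adding $(f_i-x_i^\top v)^2$ and minimizing gives
$$\widehat Q_{j+1}-\widehat Q_j=\frac{(f_i-x_i^\top\widehat v_j)^2}{1+x_i^\top R_jx_i}.$$
The index $i$ is independent of $(\widehat v_j,R_j)$. By Cauchy–Schwarz and (5), the expectation of this increment given $i$ is at least
$$\frac{(f_i-x_i^\top\bar v_j)^2}{1+x_i^\top(\mathbb ER_j)x_i}\ge\frac{(f_i-x_i^\top\bar v_j)^2}{1+\ell(c_j)} .$$
Averaging over $i$ and adding the first inequality in (5), we obtain
$$Q_{j+1}(f)\ge c_{j+1}\|f-V\bar v_j\|_p^2+\lambda\|\bar v_j\|^2\ge\Phi_{c_{j+1}}(f).$$
This completes the induction.

For sampling without replacement, draw $j$ independent uniform indices. Complete their distinct values to a $j$-element set $S$ by adding uniformly random new indices. By symmetry, $S$ is uniform, and given $S$ each of its elements has expected multiplicity one in the original sample. The value $\widehat Q_j$ is a minimum of affine functions of the multiplicities, so it is concave in them. By Jensen's inequality, $Q_j$ without replacement is at least $Q_j$ with replacement. ∎

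**Lemma B.2** (From conditioning to loss). *Suppose that $\Gamma=\Gamma_k+\theta VV^*$ satisfies $aI\preceq\Gamma\preceq bI$ for some real $\theta$ and some $0<a\le b$. Then $L(w_\infty)\le\mathcal K(b/a)L(w_\star)$.*

*Proof.* Put $r_\infty=Y-Vw_\infty$, $r_\star=Y-Vw_\star$ and $h=A_kr_\infty$. By (3), $V^*h=0$. Therefore
$$r_\infty=(\Gamma_k+G)h=\Gamma h,\qquad\langle h,\Gamma h\rangle=\langle h,r_\infty\rangle=\langle h,r_\star\rangle .$$
Since $(\Gamma-aI)(bI-\Gamma)\succeq0$,
$$\begin{aligned}
\|r_\infty\|_p^2&\le(a+b)\langle h,\Gamma h\rangle-ab\|h\|_p^2\\
&\le(a+b)\|h\|_p\|r_\star\|_p-ab\|h\|_p^2\le\frac{(a+b)^2}{4ab}\|r_\star\|_p^2 .
\end{aligned}$$
The last step maximizes over $\|h\|_p$. ∎

### B.3 Proof of Theorem 2

**Part (a).** Since $\ell(c)\le1/\lambda$, we have $k/c_k\le1+1/\lambda$. Apply Lemmas B.1 and B.2 with $\theta=0$.

**Part (b).** Let $\kappa=1+1/\lambda$ and $d=1$. Give the equation $(\delta,0)$ weight $1-q$ and the equation $(1,1)$ weight $q$, where $q=\kappa\delta^2$. Let $\delta\to0$ with $q$ rational, so that the system is a uniformly sampled matrix with repeated rows.

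A block contains exactly one copy of $(1,1)$ with probability $kq+O(q^2)$, and more than one with probability $O(q^2)$. Hence
$$\mathbb E[M(X)y]=\frac{kq}{1+\lambda}+O(\delta^4),\qquad 
\mathbb E[M(X)X]=\frac{k\delta^2}\lambda+\frac{kq}{1+\lambda}+O(\delta^4).$$
The two leading terms in the second expression are equal, so $w_\infty\to1/2$. It follows that
$$L(w_\infty)/\delta^2\to\frac{1+\kappa}4,\qquad L(w_\star)/\delta^2\to\frac\kappa{1+\kappa}.$$
The ratio tends to $\mathcal K(\kappa)$.

For fixed $\delta$, repeating every row many times makes the law of a block drawn without replacement converge to that of an independent block. So the constant is sharp for that scheme too. ∎

### B.4 Proof of Theorem 3

Let $\Delta_j=c_{j+1}-c_j$ and $a_{ij}=\Delta_j\sigma_i/(\lambda+c_j\sigma_i)$. The weighted mean of $x^\top(\lambda I+c\Sigma)^{-1}x$ over the rows is $\sum_i\sigma_i/(\lambda+c\sigma_i)$. Its maximum $\ell(c)$ lies between this mean and $\chi$ times the mean. Since $\Delta_j\ell(c_j)=1-\Delta_j$,
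$$\sum_ia_{ij}\le1-\Delta_j\le\chi\sum_ia_{ij}.$$
In particular $0\le a_{ij}\le1$, so
$$a_{ij}\le\log_2(1+a_{ij})=\log_2\frac{\lambda+c_{j+1}\sigma_i}{\lambda+c_j\sigma_i}.$$
Summing over $i$ and over $j<k$, and using $c_k\le k$, gives
$$k-c_k\le\chi\log_2\det(I+c_k\Sigma/\lambda)\le\varepsilon k .$$
Lemmas B.1 and B.2 now give the factor $\mathcal K(1/(1-\varepsilon))=1+\varepsilon^2/(4(1-\varepsilon))$. The bounds on $\alpha$ follow from Lemma B.1, (3) and (4). ∎

## Appendix C. Proof of Theorem 4

### C.1 Proof of part (a)

Implicit constants depend only on $k$ and $\kappa$, and $\sigma$ is small in terms of these. Fix a symmetric system, with vector $u$ and reflection $J=I-2uu^\top$.

**A family of perturbed systems.** For $q\in[0,1)$, keep the original rows, set their responses to zero, and multiply their weights by $1-q$. Add the equations $(u,1)$ and $(-u,-1)$, each with weight $q/2$ (omit them when $q=0$). The loss of this unit-row system satisfies
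$$L(w)\ge g(u^\top w),\qquad g(z)=\sigma'z^2+q(1-z)^2,\qquad\sigma'=(1-q)\sigma,$$
with equality on multiples of $u$. Thus $L(w_\star)=q\sigma'/(q+\sigma')\le\sigma$.

Let $B=I-M(X)X$ and $b=u^\top Bu$. The blocks $X$ and $XJ$ have the same law, and $B(XJ)=JB(X)J$. So $\mathbb EB$ commutes with $J$, and $u$ is both a left and a right eigenvector of $\mathbb EB$. Define
$$D(q)=1-\mathbb Eb,\qquad W(q)=D(q)-\mathbb E[u^\top M(X)y].$$
Both are polynomials in $q$ of degree at most $k$. Put $a=D(0)=W(0)$. Since $1-a$ is an eigenvalue of $\mathbb EB$ at $q=0$, the rate on the original system satisfies $\alpha\le a$.

**Consequence of stability.** Run the rule with zero responses from $w_0=u$, and let $C_t=\mathbb E[w_tw_t^\top]$. By induction, $C_t$ commutes with $J$. It is positive semidefinite, so $C_t\succeq(u^\top C_tu)\,uu^\top$. Therefore
$$u^\top C_{t+1}u=\mathbb E[u^\top BC_tB^\top u]\ge(u^\top C_tu)\,\mathbb Eb^2 .$$
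Stability forces $\mathbb Eb^2<1$. Hence $0<D(q)<2$ for all $q\in[0,1)$.

**Consequence of bounded bias.** Let $z=u^\top w_\infty$. Multiplying $\mathbb E[M(X)X]w_\infty=\mathbb E[M(X)y]$ by $u^\top$ gives
$$1-z=W(q)/D(q). \tag{6}$$
By hypothesis, $q(1-z)^2\le\mathcal K(\kappa)\sigma$. Thus $|W(q)|=O(\sqrt\sigma)$ on $[1/2,1)$. All norms on polynomials of degree at most $k$ are equivalent, so every coefficient of $W$ is $O(\sqrt\sigma)$. Consequently,
$$a=O(\sqrt\sigma),\qquad W(q)=a+O(q\sqrt\sigma). \tag{7}$$

**The pull of one added equation.** Let $\pi_j(q)=\binom kjq^j(1-q)^{k-j}$. Let $\beta_j$ be the mean of $b$ given that the block contains exactly $j$ added equations. It does not depend on $q$, and $\beta_0=1-a$. By conditional Jensen,
$$\sum_j\pi_j(q)\beta_j^2\le\mathbb Eb^2<1 .$$
Taking $q=1/2$ gives $|\beta_j|\le2^{k/2}$ for all $j$. Taking $q=\sigma^{1/4}$ gives
$$kq(1-q)^{k-1}\beta_1^2\le1-(1-q)^k(1-a)^2\le kq+2a .$$
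By (7), this implies $|\beta_1|\le1+O(\sigma^{1/4})$. Hence, for every $q$,
$$D(q)=\sum_j\pi_j(q)(1-\beta_j)\le a+kq\big(2+O(\sigma^{1/4})\big)+O(q^2). \tag{8}$$

**Choice of the perturbation.** Take $q=a/(2k)$. By (7) and (8),
$$W(q)=a\big(1+O(\sqrt\sigma)\big),\qquad D(q)\le2a\big(1+O(\sigma^{1/4})\big).$$
Then (6) gives $z\le\frac12+O(\sigma^{1/4})$.

Put $\rho=q/\sigma'$, so that $s\le a/(k\sigma)\le2\rho$. If $\rho\le1$, we are done. Otherwise $g'(\frac12)=\sigma'-q$ lies in $[-q,0]$, and $q\le4g(\frac12)$. Convexity then gives
$$g(z)\ge g(\tfrac12)+g'(\tfrac12)(z-\tfrac12)\ge g(\tfrac12)\big(1-O(\sigma^{1/4})\big).$$
Since $g(\frac12)/L(w_\star)=\mathcal K(\rho)$, we conclude that
$$\mathcal K(\rho)\big(1-O(\sigma^{1/4})\big)\le\mathcal K(\kappa).$$
The function $\mathcal K$ is a continuous increasing bijection of $[1,\infty)$ onto itself. So $\rho\le\kappa+o(1)$, and $s\le2\kappa+o(1)$. ∎

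### C.2 Proof of part (b)

Write $n=k+\lambda$. Choose $\lambda$ so that
$$\frac1\lambda\Big(1-\frac1n\Big)=\kappa-\frac32 . \tag{9}$$
This is possible for $k\ge2$, because the left side is continuous in $\lambda$ with limits $\infty$ and $0$. The rule is coordinate-free by inspection.

**Stability.** Let $P=(X^\top X+\lambda I)^{-1}X^\top X$. Since $0\preceq P\preceq(k/n)I$,
$$(I-2P)^2=I-4P(I-P)\preceq I-(4\lambda/n)P .$$
As $\mathbb EP\succ0$, the rule is stable.

**Worst-case factor.** Doubling the step does not change $w_\infty$, so Appendix B applies. For unit rows we can sharpen the upper bound on $Q_k$.

Fix $v\in\mathbb R^d$, and put $r=f-Vv$ and $\xi=X^\top r_S-\lambda v$. Evaluate the block objective at $v+\xi/n$, and use $X^\top X+\lambda I\preceq nI$. This gives
$$\widehat Q_k(f)\le\|r_S\|^2+\lambda\|v\|^2-\|\xi\|^2/n .$$
The rows are independent and have unit norm, so
$$\mathbb E\|\xi\|^2\ge\mathbb E\|\xi-\mathbb E\xi\|^2=k\big(\|r\|_p^2-\|V^*r\|^2\big).$$
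Thus $Q_k(f)\le\langle r,Cr\rangle+\lambda\|v\|^2$, where $C=\frac kn\big((n-1)I+VV^*\big)$. Minimizing over $v$ and applying (1) yields
$$\Gamma_k\succeq C^{-1}\succeq\frac n{k(n-1)}\Big(I-\frac{VV^*}{n-1}\Big).$$

Take $\theta=n/(k(n-1)^2)$. Since $VV^*\preceq I$, and $\Gamma_k\preceq k^{-1}(1+1/\lambda)I$ by Lemma B.1,
$$\frac n{k(n-1)}I\preceq\Gamma_k+\theta VV^*\preceq\Big(\frac{1+1/\lambda}k+\theta\Big)I .$$
By (9) and $n\ge2$, the ratio of these bounds is
$$\frac1\lambda\Big(1-\frac1n\Big)+1+\frac1{n(n-1)}\le\kappa .$$
Lemma B.2 shows that the worst-case factor is at most $\mathcal K(\kappa)$.

**Speed-up.** On the spiked system, $\mathbb EP$ commutes with the reflection of each coordinate $i\ge2$, so it is diagonal. Its first entry tends to $k/n\in(0,1)$ as $\delta\to0$.

For $i\ge2$, the vector $Xe_i$ has independent centered entries of variance $\sigma$. Also, $XX^\top=\mathbf 1\mathbf 1^\top+O(\delta^2)$ uniformly over blocks. Hence
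$$\begin{aligned}
(\mathbb EP)_{ii}&=\mathbb E\big[(Xe_i)^\top(XX^\top+\lambda I)^{-1}Xe_i\big]\\
&=(1+o(1))\,\sigma\operatorname{tr}(\mathbf 1\mathbf 1^\top+\lambda I)^{-1}
=(1+o(1))\,\frac{k\sigma}\lambda\Big(1-\frac1n\Big).
\end{aligned}$$
For small $\delta$, these entries determine the spectral radius of $I-2\,\mathbb EP$. Therefore $\alpha=2(\mathbb EP)_{22}$, and (9) gives $s\to2\kappa-3$. ∎
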